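# Hiding in the Digits: When Is a Causal Graph Enough to Bound a Continuous Effect?

Claude

*Autonomous unpublished manuscript*

## Abstract

When observational data do not determine a causal effect, **partial identification** asks for bounds on it instead. For discrete variables, sharp bounds can be computed in any causal graph. For continuous variables, a few small graphs are known to give no bounds at all, but no general criterion has been available. In this work, we give one for every graph with hidden confounders. We define **exposed** vertices, which can be found in polynomial time. If some vertex is exposed, then every regular observed distribution is exactly compatible with *every* interventional distribution of the outcome. If none is, then explicit non-trivial bounds hold for all measurable mechanisms, even when the effect is not identifiable. We also give the corresponding criterion for mechanisms with densities. Our construction adapts an idea from the study of causal abstraction in neural networks: real coordinates have enough spare capacity to reveal that an intervention has taken place, and behaviour on the states that reveal it can be chosen freely.

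## 1 Introduction

A causal graph records which variables may affect each other and which may share hidden causes. Whether a graph lets us compute an effect from observational data is well understood: the only obstruction is a **hedge** (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). When a hedge is present, one may still bound the effect (Manski, 1990; Balke and Pearl, 1997). For discrete variables, sharp bounds in an arbitrary graph are the values of polynomial programs (Zhang et al., 2022; Duarte et al., 2024).

Much less is known for continuous variables. Pearl (1995) conjectured that the instrumental variable graph constrains nothing once the treatment is continuous. Bonet (2001) made progress on this conjecture, and Gunsilius (2021) proved it. Methods for continuous treatments accordingly restrict the mechanisms, through function classes or Lipschitz constants (Kilbertus et al., 2020; Padh et al., 2023; Tan et al., 2024). This leaves a basic question which, to our knowledge, has remained open: *in which graphs do continuous data bound an effect without such restrictions?*

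We approach it through a result in interpretability. Sutter et al. (2025) show that unrestricted alignment maps can match essentially any neural network to any algorithm. They store the upstream state in the spare capacity of real coordinates. An intervention then produces a hybrid state that normal operation never visits, and there the behaviour can be prescribed at will. To use this idea on causal models, we must overcome two obstacles. The stored information must leave the observed distribution exactly as it was. Further, no map sees the whole state, as each mechanism reads only its own parents.

In this paper, we determine exactly when these obstacles can be overcome, and prove that non-trivial bounds hold in all remaining graphs. We do so first for unrestricted mechanisms (Theorem 1) and then for mechanisms with densities (Theorem 2). Non-identifiable effects thus fall into three classes: those bounded by the graph and data alone, those bounded once densities are assumed, and those bounded in neither case. All three classes occur.

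## 2 Background

In this section, we define causal graphs (§2.1) and causal models (§2.2).

### 2.1 Causal Graphs

A **causal graph** $G$ is a finite directed acyclic graph whose vertices are either observed or latent. Latent vertices have no parents. We write $V$ for the observed vertices, $\mathrm{pa}(v)$ for the observed parents of $v$, and $v\leftrightarrow w$ if $v$ and $w$ share a latent parent.

The **districts** of a set $W\subseteq V$ are the connected components of $\leftrightarrow$ restricted to $W$. A set is **connected** if it is a single district. We write $\mathrm{an}_W(D)$ for the vertices with a directed path to $D$ inside $W$, allowing paths of length zero. A set $A\subseteq W$ is **ancestral** in $W$ if $\mathrm{an}_W(A)=A$.

Throughout, we fix treatments $T\subset V$ and an outcome $y\in V\setminus T$. The **relevant set** is $R=\mathrm{an}_{V\setminus T}(y)$. All observed parents of its vertices lie in $R\cup T$.

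### 2.2 Causal Models

A **model** on $G$ assigns independent random variables $U$, with values in Polish spaces, to the latent vertices. It assigns to each $v\in V$ a Markov kernel, its **mechanism**, which draws $X_v\in[0,1]$ given $X_{\mathrm{pa}(v)}$ and the latent parents $U_v$. In a **density model**, every mechanism has a Lebesgue density $f_v(x_v\mid x_{\mathrm{pa}(v)},u_v)$.

The **observed law** $P$ is the law of $X_V$. The intervention $\mathrm{do}(x_T)$ replaces the mechanisms of $T$ by the constants $x_T$. For $W\subseteq V$, we write $P_W$ for the law obtained when every observed variable outside $W$ is replaced by an independent uniform variable. Thus $P_V=P$, and under $P_R$ the conditional law of $X_y$ given $X_T=x_T$ is its law under $\mathrm{do}(x_T)$.

## 3 Partial Identification

Given $G$ and $P$, we ask which laws $X_y$ can have under $\mathrm{do}(x_T)$ in models with observed law $P$. Mechanisms can always be changed on a null set of treatment values (Gill and Robins, 2001), so bounds can only hold for almost every $x_T$. Our counter-models do not use this loophole: each works for all $x_T$ at once.

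### 3.1 Hedges

**Definition 1 (following Shpitser and Pearl, 2006; Shpitser et al., 2018).** The **closure** $\langle D\rangle$ of a connected set $D$ is the largest connected $F\supseteq D$ with $\mathrm{an}_F(D)=F$. The set $D$ is **intrinsic** if $\langle D\rangle=D$. A connected set $D\subseteq R$ is **hedged** if $\langle D\rangle\cap T\neq\emptyset$.

We compute $\langle D\rangle$ from $V$ by alternately keeping only the district of $D$ and only the ancestors of $D$. Connected supersets of a hedged set within $R$ are hedged. In these terms, the classical result says that the effect is identifiable iff no district of $R$ is hedged.

If $P$ has a density bounded above and away from zero and $S$ is intrinsic, then $P_S$ has a density $q_S$ that can be computed from $P$. We verify this for arbitrary measurable mechanisms in Lemma 1.

### 3.2 Exposed Vertices

A hedged set can behave differently under intervention, but the difference may only show in the joint values of its members. We now describe when these values can be brought together at a single vertex.

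**Definition 2.** Let $v\in R$. A **$v$-funnel** is a set $C$ with $v\in C\subseteq R$ and $\mathrm{an}_C(v)=C$, in which every district not containing $v$ is hedged. The **core** of $v$ is the largest $v$-funnel.

The core exists because $\{v\}$ is a $v$-funnel and unions of $v$-funnels are $v$-funnels.

**Definition 3.** A vertex $v\in R$ is **exposed** if some district of its core is hedged. It is **fully exposed** if the district of its core that contains $v$ is hedged.

Both properties can be decided in polynomial time, since the following procedure, which we call **pruning**, returns the core (Lemma 2).

1. Start with $W=R$.
2. Replace $W$ by $\mathrm{an}_W(v)$.
3. If $W$ has an unhedged district not containing $v$, delete it and return to step 2. Otherwise, stop.

## 4 Bounds are Vacuous Exactly in Exposed Graphs

We use two assumptions. Both concern the observed law only, and neither restricts the competing models over which bounds are taken.

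**Assumption 1 (Bounded density).** $P$ has a density $p$ with $1/K\le p\le K$ for some $K$.

**Assumption 2 (Regularity).** $P$ is the observed law of some density model in which, for some $K$, every $f_v$ lies in $[1/K,K]$ and is continuous in its observed arguments for each value of the latent ones.

Assumption 2 implies Assumption 1. It describes well-behaved data, so that any failure to bound the effect is due to the graph.

Suppose that Assumption 1 holds and $y$ is not fully exposed. Let $\mathcal S$ consist of the districts deleted when pruning for $y$, together with the district of $y$ in its core. These sets are intrinsic (Lemma 2), so we can compute from $P$ the numbers

$$m=\prod_{S\in\mathcal S}\operatorname{ess\,inf}q_S,\qquad M=\prod_{S\in\mathcal S}\operatorname{ess\,sup}q_S .$$

They satisfy $K^{-c}\le m\le M\le K^{c}$, where $c$ depends only on $G$. Writing $|E|$ for Lebesgue measure, our bounds are

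$$m\,|E|\;\le\;\Pr\big(X_y\in E\mid \mathrm{do}(x_T)\big)\;\le\;M\,|E|\qquad\text{for all Borel }E\subseteq[0,1]. \tag{1}$$

Applied to $E$ and its complement, they keep this probability away from both $0$ and $1$ whenever $0<|E|<1$. We can now state our main theorems.

**Theorem 1 (Unrestricted models).**

(i) *Suppose some vertex of $R$ is exposed and Assumption 2 holds. For every probability measure $Q$ on $[0,1]$, there is a model with observed law $P$ in which $X_y$ has law $Q$ under $\mathrm{do}(x_T)$, for all $x_T$.*

(ii) *Suppose no vertex of $R$ is exposed and Assumption 1 holds. Then every model with observed law $P$ satisfies (1) for almost every $x_T$.*

**Theorem 2 (Density models).**

(i) *Suppose $y$ is fully exposed and Assumption 2 holds. For every probability density $h$ on $[0,1]$ and every $\gamma>0$, there is a density model with observed law $P$ in which the law of $X_y$ under $\mathrm{do}(x_T)$ is within $\gamma$ of $h$ in total variation, for all $x_T$. Its mechanisms have densities bounded above and away from zero.*

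(ii) *Suppose $y$ is not fully exposed and Assumption 1 holds. Then every density model with observed law $P$ satisfies (1) for almost every $x_T$.*

*Proof.* Both parts (i) are proved in App. A, and both parts (ii) in App. B. ∎

For regular data, then, whether the bounds are vacuous depends on $G$, $T$ and $y$ alone.

## 5 Examples

In the table below, the treatments are $t$, or $t_1$ and $t_2$. Each $\leftrightarrow$ stands for a separate latent vertex.

| | Graph | Identifiable | Unrestricted models | Density models |
|---|---|---|---|---|
| 1 | $t\to w\to y$; $t\leftrightarrow y$ | yes | bounded | bounded |
| 2 | $t\to w\to r\to y$; $s\to y$; $t\leftrightarrow s\leftrightarrow w$ | no | bounded | bounded |
| 3 | $t\to w\to y$; $s\to y$; $t\leftrightarrow s\leftrightarrow w$ | no | vacuous | bounded |
| 4 | $z\to t\to y$; $t\leftrightarrow y$ | no | vacuous | vacuous |
| 5 | $t\to w\to y$; $t\leftrightarrow y\leftrightarrow w$ | no | vacuous | vacuous |
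| 6 | $s\to w\to y$; $t_1\to y$; $t_2\to w$; $t_1\leftrightarrow s\leftrightarrow y$; $t_2\leftrightarrow w$ | no | vacuous | vacuous |

**One mediator can restore bounds.** Graphs 2 and 3 have the same hedged set $\{w,s\}$, and in neither is a single vertex hedged. In graph 3, the outcome reads both $w$ and $s$, and its core is $\{w,s,y\}$. In graph 2, pruning deletes $\{r\}$, drops $w$, and then deletes $\{s\}$. No vertex there is exposed.

**A single treatment.** If $T=\{t\}$, then $y$ is fully exposed iff $t\in\langle y\rangle$. Indeed, if $\{y\}$ is hedged, so is its district in the core. Conversely, suppose all districts of the core are hedged. Their closures all contain $t$, so their union is connected, and each of its vertices has a directed path to $y$ inside it. With several treatments this simplification fails: in graph 6, $\langle y\rangle=\{y\}$, yet both districts of the core, $\{s,y\}$ and $\{w\}$, are hedged.

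## 6 Discussion

**From Alignment Maps to Mechanisms.** We take from Sutter et al. (2025) the plan of making intervened states recognisable and then prescribing behaviour on them. Their maps act on whole layers and need not preserve a distribution, which is why the plan succeeds so widely there. Theorems 1 and 2 identify when it survives for local, distribution-preserving maps. Related uses of spare capacity appear in the one-to-one generators of Pearl (1995) and Gunsilius (2021), and in the digit embeddings of Shah and Peters (2020).

**Earlier Bounds.** General-graph results have relied on discreteness. The bounds of Evans (2012) require the variables he deletes to be discrete, and Bellot (2026) studies when discrete bounds are given by one linear program. For continuous treatments, the failure of assumption-free bounds is familiar for a confounded treatment–outcome pair, with or without an instrument (graph 4); see Zhang (2026) for recent work on the confounded pair. We know of no earlier classification of general graphs.

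**Parity Constructions.** Sending parities through a hedge is the method of Shpitser and Pearl (2006). Evans (2021) uses parities along spanning trees to make non-adjacent variables equal, and Evans (2018) uses small perturbations whose product survives only when all members of a set take part. We use all three ideas. Those constructions, however, produce special distributions, while ours must reproduce a given one. We also need a parity that is absent from the data and *appears* under intervention. We obtain both properties from an exact cancellation, eq. (3), which the intervention breaks.

**Why Bounds Survive.** In unrestricted models, an intervention can make the parents of a district jointly singular. The kernel $q_S$, known only almost everywhere, then cannot be evaluated on them. App. B shows that its bounds still apply, provided no single mechanism receives a singular input. This resembles the virtual continuity of Vershik et al. (2014), though we do not use their results.

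## 7 Conclusion

We have characterised the causal graphs in which continuous data bound the distribution of an outcome under intervention. The test can be run before any data are collected. If the outcome is fully exposed, any bound reported for regular data comes from assumptions beyond the graph and positivity. If no vertex is exposed, bounds exist with no restriction on the mechanisms.

**Limitations.** The bounds (1) are generally not sharp. We treat a single outcome and assume all observed variables are continuous. Vacuity is proved under Assumption 2, and concerns the law of the outcome at each treatment value; contrasts between treatment values may still be constrained. Finally, our results concern the population law and do not address estimation from finite samples.

## A Proof of Theorems 1(i) and 2(i)

Fix a model as in Assumption 2. Let $v$ be exposed, and let its core $C$ have districts $D_0,\dots,D_k$, with $v\in D_0$. Then $D_1,\dots,D_k$ are hedged, and if $k=0$ then $D_0$ is hedged. We will modify the strict ancestors of $v$ so that $v$ can tell whether $T$ was intervened on.

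### A.1 The Construction

**Digits.** We identify each number in $[0,1]$ with a fixed binary expansion, written with digits $\pm1$. A mechanism can draw its digits one at a time. Let $\mu$ denote the conditional mean of a digit in the original model, given the earlier digits of the same variable and all its parents. Since $1/K\le f_w\le K$, we have

$$|\mu|\le\rho:=\frac{K^2-1}{K^2+1}<1 .$$

We group digit positions into consecutive **stages** of $k+2$ positions: one main position, and auxiliary positions $0,\dots,k$. By uniform continuity of $f_w$ in its observed arguments, there are measurable functions $\eta_n\le1$ such that $|\mu|\le\eta_n(u)$ throughout stage $n$, and $\eta_n(u)\to0$ for each $u$.

Shifting the mean of a digit $b$ from $\mu$ to $\mu+\delta$ multiplies its probability by $1+\delta g$, where

$$g=\frac{b}{1+b\mu},\qquad\text{so that}\qquad g\,(b+\mu)=1. \tag{2}$$

All our shifts will satisfy $|\delta|\le(1-\rho)/2$. The resulting laws have no atoms, so ambiguous expansions occur with probability zero.

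We now describe one stage. All stages are alike and use independent randomness.

**Roles.** For $w\in C\setminus\{v\}$, let $b_w$ be the main digit of $X_w$. For $v$, let $b_v=\sigma$ be an extra private sign, which is not part of $X_v$ and has $\mu=0$. Choose for each $w\in C\setminus\{v\}$ a child $c(w)\in C$. Iterating $c$ always leads to $v$. For $w\in C$, set

$$r_w=\prod_{z:\,c(z)=w}b_z .$$

If $D_j$ is hedged, put $F_j=\langle D_j\rangle$; otherwise put $F_j=D_j$. Choose for each $w\in F_j\setminus D_j$ a child $c_j(w)\in F_j$. For $w\in F_j$, let $b_w^j$ be $b_w$ if $w\in D_j$, and the $j$-th auxiliary digit of $X_w$ otherwise. Let $\mu_w^j$ and $g_w^j$ be the corresponding quantities in (2).

No digit is used for two different $j$. Further, $F_j$ consists of ancestors of $v$, and $v\notin F_j$ for $j\ge1$.

**Routes.** Each $j$ has a **direct route**, with support $D_j$. If $D_j$ is hedged, it also has one **detour** for each $I\subseteq F_j\setminus D_j$, with support $F_j$.

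For every route, take a spanning tree of its support under $\leftrightarrow$. Give each tree edge an independent fair sign, its **key**, stored in a latent parent shared by its endpoints. We continue to write $U$ for the original latent variables only. Let $\xi_w$ be the product of the route's keys at $w$. For a subset $A$ of the support, $\mathbb E\prod_{w\in A}\xi_w$ equals $1$ if $A$ is empty or the whole support. Otherwise it equals $0$, because some tree edge has exactly one endpoint in $A$.

**Shifts.** Let $\varepsilon=(1-\rho)2^{-|V|-1}$. Each route gives a term to every vertex $w$ of its support, using its own $\xi_w$:

$$\text{direct route: }\ \varepsilon\,\xi_w\,r_w,\qquad\quad \text{detour } I:\ \ \varepsilon\,\xi_w\,a_w\prod_{z\in I:\,c_j(z)=w}b_z^j .$$

Here $a_w=r_w$ if $w\in D_j$, $a_w=1$ if $w\in I$, and $a_w=\mu_w^j$ otherwise. At one fixed vertex of $D_j$, we multiply the direct term by $\varepsilon^{|F_j\setminus D_j|}$ and every detour term by $-1$.

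Let $\delta_w^j$ be the sum of the terms that the routes of $j$ give to $w$. We shift the mean of $b_w^j$ by $\delta_w^j$. Each $j$ has at most $2^{|V|}$ routes, so $|\delta_w^j|\le(1-\rho)/2$. The shift depends only on the parents of $w$ and its own earlier digits, so the result is a model on $G$.

Let $\mathcal M_n$ be the model in which the first $n$ stages are shifted, and $\mathcal M_\infty$ the one in which all are.

### A.2 The Observed Law is Unchanged

Given $U$ and the keys, $\mathcal M_n$ has a density with respect to the original model extended by fair signs $\sigma_1,\dots,\sigma_n$. This density is the product, over stages and over $j$, of

$$L_j=\prod_{w\in F_j}\big(1+\delta_w^j\,g_w^j\big).$$

Under $\mathrm{do}(x_T)$, the same holds with the factors for $w\in T$ omitted.

Fix $U$, $X_V$ and the signs, expand $L_j$, and average over its keys. A term survives only if each route is used by none or all of its support. All supports contain $D_j$, so at most one route is used. Write

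$$\theta_j=\varepsilon^{|F_j|},\qquad \Pi_j=\prod_{w\in D_j}g_w^j\,r_w .$$

If $D_j$ is hedged and there is no intervention, summing over $I$ and using (2) gives

$$\mathbb E_{\rm keys}L_j=1+\underbrace{\theta_j\Pi_j}_{\text{direct route}}-\underbrace{\theta_j\Pi_j\prod_{w\in F_j\setminus D_j}g_w^j\,(b_w^j+\mu_w^j)}_{\text{all detours}}=1. \tag{3}$$

If $D_j$ is unhedged, which forces $j=0$, there are no detours. Under $\mathrm{do}(x_T)$ no detour survives, as its support contains a treatment. In both of these cases,

$$\mathbb E_{\rm keys}L_j=1+\theta_j\Pi_j. \tag{4}$$

Without intervention, each stage therefore contributes $1$ or $1+\theta_0\Pi_0$. The latter averages to $1$ over $\sigma$, since $g_v^0=\sigma$. We draw two conclusions:

- For $n'\ge n\ge0$, the joint law of $U$, $X_V$ and the keys of the first $n$ stages is the same in $\mathcal M_{n'}$ as in $\mathcal M_n$. In particular, every $\mathcal M_n$ has observed law $P$.
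- If $D_0$ is hedged, then in $\mathcal M_n$ the signs $\sigma_1,\dots,\sigma_n$ are independent, fair, and independent of $(U,X_V)$.

We now pass to $\mathcal M_\infty$. Order $V$ topologically, and let $H_n$ consist of $U$ and the keys of the first $n$ stages. We show by induction on $w$ that, for all $n$, the pair $(H_n,X_{\le w})$ has the same law in $\mathcal M_\infty$ as in $\mathcal M_n$.

Let $n'\ge n$. By the induction hypothesis, $(H_{n'},X_{<w})$ has the same law in $\mathcal M_\infty$ and $\mathcal M_{n'}$. Both models draw the first $n'$ stages of $X_w$ from it by the same kernel. Hence $(H_n,X_{<w})$ and these digits have the same joint law in $\mathcal M_\infty$, $\mathcal M_{n'}$ and $\mathcal M_n$. As $n'$ is arbitrary, the induction step follows. Taking $n=0$ shows that $\mathcal M_\infty$ has observed law $P$.

### A.3 The Vertex $v$ Detects the Intervention

Let $\theta=\prod_j\theta_j>0$, and let $\bar\sigma_n$ be the average of $\sigma_1,\dots,\sigma_n$.

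**Ideal stages.** Call a stage **ideal** if it is run with every $\mu$ replaced by $0$. An ideal stage reads only its own digits and keys, so ideal stages are independent. In such a stage, $\Pi_j=\prod_{w\in D_j}b_wr_w$. For $J\subseteq\{0,\dots,k\}$ and $A=\bigcup_{j\in J}D_j$, we get

$$\sigma\prod_{j\in J}\Pi_j=b_v\prod_{w\in A}b_w\prod_{z:\,c(z)\in A}b_z .$$

Under fair signs, this has mean zero unless every sign cancels. Cancellation requires that $v\in A$, and that $z\in A\iff c(z)\in A$ for all $z\in C\setminus\{v\}$. This happens exactly when $A=C$.

Under $\mathrm{do}(x_T)$, eq. (4) thus gives $\mathbb E\sigma=\theta$, whatever $x_T$ is. Without intervention, eq. (3) removes $\Pi_j$ for every hedged $D_j$. There is at least one such district, so $\mathbb E\sigma=0$.

**Real stages.** We couple the real and ideal stages by giving them the same keys. Each digit is drawn by comparing a uniform variable, shared by both versions, with its probability of being $+1$.

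Go through the digits of stage $n$ in the order in which they are drawn. Until the first disagreement, the real and ideal means of the next digit differ by at most $2\eta_n(U)$: at most $\eta_n(U)$ from $\mu$ itself, and at most $\eta_n(U)$ from the terms of the shift that contain $\mu$. So the two versions agree unless one of the stage's uniform variables falls within $\eta_n(U)$ of its ideal threshold.

Given $U$, these exceptional events are independent across stages and have probability $O(\eta_n(U))$, with a constant depending only on $G$. Their frequency therefore tends to zero almost surely. By dominated convergence, it also tends to zero in mean, uniformly in $x_T$. The laws of large numbers for independent bounded variables now give:

- In $\mathcal M_\infty$, almost surely, $\bar\sigma_n\to0$ without intervention, and $\bar\sigma_n\to\theta$ under each $\mathrm{do}(x_T)$.
- In $\mathcal M_n$, the probability that $\bar\sigma_n\ge\theta/2$ under $\mathrm{do}(x_T)$ tends to $1$ as $n\to\infty$, uniformly in $x_T$.

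### A.4 Prescribing the Outcome

The signs $\sigma_n$ are drawn from the parents and keys of $v$. They are unaffected if we change the outputs of $v$ or its descendants.

**Proof of Theorem 1(i).** Start from $\mathcal M_\infty$, and choose a directed path from $v$ to $y$ inside $R$. Say that $v$ is *triggered* if $\bar\sigma_n\to\theta$. Say that a later vertex of the path is triggered if its predecessor on the path has value $1/2$. We let a triggered vertex other than $y$ output $1/2$, and we let $y$ sample from $Q$ when triggered. Untriggered vertices behave as before.

Without intervention, almost surely no vertex is triggered, so the observed law is still $P$. Under any $\mathrm{do}(x_T)$, almost surely the whole path is triggered, so $X_y$ has law $Q$. ∎

**Proof of Theorem 2(i).** Here $v=y$ and $D_0$ is hedged. Approximating in total variation, we may assume that $h$ is bounded above and away from zero. Let $\alpha_n\to0$ be the probability that $n$ independent fair signs have average at least $\theta/2$. In $\mathcal M_n$, we let $y$ sample from

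$$h\quad\text{if }\bar\sigma_n\ge\theta/2,\qquad\qquad \frac{f_y-\alpha_nh}{1-\alpha_n}\quad\text{otherwise}.$$

For large $n$, all mechanisms have densities bounded above and away from zero.

Without intervention, the signs are fair and independent of $U$ and of the strict ancestors of $y$. Given the latter two, $X_y$ therefore has density $\alpha_nh+(f_y-\alpha_nh)=f_y$. So $(U,X_{\mathrm{an}_V(y)})$ has its original law. All other mechanisms are unchanged and read no keys, so the observed law is $P$.

Under $\mathrm{do}(x_T)$, the outcome is drawn from $h$ with probability tending to $1$, uniformly in $x_T$. ∎

## B Proof of Theorems 1(ii) and 2(ii)

Call $W$ **admissible** if it arises from $R$ by repeatedly passing to an ancestral subset or deleting a district. By Lemma 2, the unhedged districts of an admissible set are intrinsic. It suffices to show that, for every admissible $W$ and every unhedged district $S$ of $W$,

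$$(\operatorname{ess\,inf}q_S)\,P_{W\setminus S}\;\le\;P_W\;\le\;(\operatorname{ess\,sup}q_S)\,P_{W\setminus S}. \tag{5}$$

Indeed, prune for $y$, and then delete the district of $y$. Passing to the ancestors of $y$ does not change the law of $(X_T,X_y)$, and each deletion changes it within the factors in (5). At the end, $(X_T,X_y)$ is uniform. Its law under $P_R$ thus has a density in $[m,M]$, which gives (1) for almost every $x_T$.

### B.1 Density Models

In a density model, distinct districts of $W$ have disjoint sets of latent parents. The density of $P_W$ is therefore the product, over the districts $D$ of $W$, of $\mathbb E_U\prod_{w\in D}f_w$. The factor for $S$ is the density of $P_S$, which is $q_S$ by Lemma 1. The remaining factors form the density of $P_{W\setminus S}$. This proves (5), and hence Theorem 2(ii). ∎

### B.2 Unrestricted Models

Assume now that no vertex is exposed. We give each vertex a private uniform latent parent, so that every mechanism is a Borel function. This changes no district. We prove (5) by induction over a slightly larger class of objects.

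A **$W$-system** consists of the latent variables, an independent Polish-valued **input** $\omega$, and a Borel mechanism for each $v\in W$, with argument

$$I_v=(\omega,\,U_v,\,X_{\mathrm{pa}(v)\cap W}).$$

For $W'\subseteq W$, let $P_{W'}$ be the law obtained when $X_{W\setminus W'}$ is replaced by independent uniform variables. The system is **$B$-bounded** if, for every intrinsic $S\subseteq W$, the conditional law of $X_S$ given $(\omega,X_{W\setminus S})$ under $P_S$ almost surely has a density in $[1/B,B]$.

By Lemma 1, our model is a bounded $R$-system, with $\omega=X_{V\setminus R}$ uniform. Moreover, a $B$-bounded $W$-system yields a $B$-bounded $W'$-system when we make $X_{W\setminus W'}$ uniform and add it to the input. We write $U^{-S}$ for the latent variables with no child in $S$.

**Statement.** For every admissible $W$ and every $B$-bounded $W$-system, the following hold.

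① For each $v\in W$, the law of $I_v$ under $P_W$ is at most $B^{|W|}$ times its law under $P_{\langle v\rangle}$.

② Let $S$ be an unhedged district of $W$, whose conditional density under $P_S$ lies in $[a,b]$. Then $aP_{W\setminus S}\le P_W\le bP_{W\setminus S}$, as laws of $(\omega,U^{-S},X_W)$.

Condition ② implies (5). We use induction on $|W|$.

**Base Case ($W=\emptyset$).** There is nothing to prove.

**Induction Step for ①.** Prune for $v$, starting from $W$. By Lemma 2, this ends at $\langle v\rangle$. Passing to the ancestors of $v$ leaves the law of $I_v$ unchanged.

Consider a step that deletes a district $S$ from a set $W'=\mathrm{an}_{W'}(v)$. Making $X_v$ uniform does not affect $I_v$. The set $W'\setminus\{v\}$ is admissible, is smaller than $W$, and has $S$ as an unhedged district. Also, $U_v$ is part of $U^{-S}$, because $v$ lies in another district of $W'$. By ② for $W'\setminus\{v\}$, the law of $I_v$ before the deletion is at most $B$ times its law after it. There are at most $|W|$ deletions, which proves ①.

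**Induction Step for ②.** We blur the inputs of $S$, prove the inequality for the blurred system, and then remove the blur.

*Blurring.* For each $z\in W\setminus S$, add a new uniform variable $\zeta_z$ to the input. In the $N$-th blurred system, the mechanisms of $S$ read, in place of $X_z$, the first $N$ digits of $X_z$ followed by the digits of $\zeta_z$. All other mechanisms are unchanged.

This system is again $B$-bounded. Indeed, an intrinsic set $S'\subseteq W$ is connected, so it is either disjoint from $S$ or contained in it. In the first case, its mechanisms are unchanged. In the second case, all $X_z$ with $z\notin S$ are uniform under $P_{S'}$, and so are their blurred versions. The values that $S'$ reads from outside thus keep their original law, and remain independent of the latent variables.

*The inequality with blur.* Condition on $(\omega,U^{-S})$, where $\omega$ is the original input. Then $X_{W\setminus S}$ is a fixed function of $X_S$, the same function as under $P_{W\setminus S}$. Let $\ell(X_S)$ list the first $N$ digits of each of these variables. The function $\ell$ takes finitely many values.

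For each possible list $i$, let $X_S(i)$ be the output of $S$ when the leading digits it reads are held at $i$. The remaining digits it reads from $W\setminus S$ are uniform. So the conditional density of $X_S(i)$ is an average over a dyadic cube of densities in $[a,b]$, and itself lies in $[a,b]$.

As the graph is acyclic, the system has exactly one solution. Hence exactly one $i$ satisfies $\ell(X_S(i))=i$, and for this $i$ we have $X_S=X_S(i)$. Therefore

$$\Pr(X_S\in E)=\sum_i\Pr\big(X_S(i)\in E\cap\ell^{-1}(i)\big)\in\big[\,a|E|,\ b|E|\,\big].$$

Under $P_{W\setminus S}$, the vector $X_S$ is uniform given $(\omega,U^{-S})$. The blurred law of $(\omega,U^{-S},X_W)$ thus lies between $aP_{W\setminus S}$ and $bP_{W\setminus S}$.

*Removing the blur.* Run all systems with the same randomness. Let $X^N_v$ be the value of $v$ in the $N$-th blurred system. We show, in topological order, that $X_v^N\to X_v$ in probability.

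Let $\Phi_v$ be the original mechanism of $v$, and let $I_v^N$ be the argument passed to it in the $N$-th system. Blurring moves a number by at most $2^{-N}$, so convergence at the parents of $v$ gives $I_v^N\to I_v$ in probability.

Let $\nu_v$ be the law of $I_v$ under $P_{\langle v\rangle}$. The set $\langle v\rangle\subseteq W$ is connected, so the argument under *Blurring* shows that $I_v^N$ also has law $\nu_v$ under the blurred version of $P_{\langle v\rangle}$. We have already proved ① for all $B$-bounded $W$-systems. Hence the laws of $I_v$ and of all $I_v^N$ are at most $B^{|W|}\nu_v$. For any bounded continuous $\varphi$, it follows that

$$\mathbb E\,|\Phi_v(I_v^N)-\Phi_v(I_v)|\;\le\;2B^{|W|}\,\|\Phi_v-\varphi\|_{L^1(\nu_v)}+\mathbb E\,|\varphi(I_v^N)-\varphi(I_v)| .$$

The last term tends to zero. The first can be made arbitrarily small, because bounded continuous functions are dense in $L^1(\nu_v)$. So $X_v^N\to X_v$ in probability.

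The blurred laws of $(\omega,U^{-S},X_W)$ therefore converge weakly to $P_W$. Inequalities between measures pass to weak limits, which proves ②. This completes the induction and the proof of Theorem 1(ii). ∎

## C Useful Lemmas

The first lemma is the factorisation of Tian and Pearl (2002). We include a proof because our mechanisms need not have densities. The argument is the one that turns mixed strategies into behavioural ones (Aumann, 1964).

**Lemma 1.** *Under Assumption 1, in every model with observed law $P$ and for every intrinsic $S$, the law $P_S$ has a density $q_S$ determined by $G$ and $P$. It satisfies $K^{-c}\le q_S\le K^{c}$, where $c$ depends only on $G$.*

*Proof.* An intrinsic set is reached from $V$ by repeatedly passing to an ancestral subset or to a district. So suppose that $P_W$ has a density $p_W$ with values in $[1/B,B]$, and consider one step.

If $A$ is ancestral in $W$, then $(X_{V\setminus W},X_A)$ is generated in the same way under $P_W$ and $P_A$. Hence $P_A$ has density $\int p_W\,dx_{W\setminus A}$, which lies in $[1/B,B]$.

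Now let $S$ be a district of $W$. Order $V$ with $V\setminus W$ first, followed by $W$ in topological order. Write the mechanisms as functions, as in §B.2. Let $U_S$ be the latent parents of $S$, and let $Z$ be all remaining randomness. We construct kernels $\lambda_w(\cdot\mid x_{<w})$ which give the conditional law of $U_S$ given $(Z,X_{<w})$, under both $P_W$ and $P_S$.

The first kernel is the law of $U_S$. If $w\notin S$, then $X_w$ is a function of $(Z,X_{<w})$ under both laws, so we keep the same kernel. If $w\in S$, then $X_w$ is the same function of $(U_S,X_{<w})$ under both laws. Pushing $\lambda_w$ through this function gives a kernel $\kappa_w(dx_w\mid x_{<w})$. Conditioning $\lambda_w$ on the value $x_w$ gives the next kernel; on Polish spaces, this disintegration can be chosen jointly measurable in $x_{\le w}$ (Kallenberg, 2017, Ch. 1).

Thus, for $w\in S$, the conditional law of $X_w$ given $X_{<w}$ is $\kappa_w$ under both laws. As $p_W$ is positive, $\kappa_w$ has density $p_W(x_w\mid x_{<w})$ for Lebesgue-almost every $x_{<w}$. Under $P_S$, the other variables are uniform. By induction along the order, each $X_{<w}$ is absolutely continuous under $P_S$, and $P_S$ has density

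$$\prod_{w\in S}p_W(x_w\mid x_{<w})\in\big[B^{-2|V|},\,B^{2|V|}\big].$$

At most $|V|$ steps are needed, which proves the lemma. ∎

**Lemma 2.** *Let $v\in R$, and let $W$ be admissible.*

(i) *Pruning for $v$ returns the core of $v$.*

(ii) *If $D\subseteq W$ is connected and unhedged, then $\langle D\rangle\subseteq W$. In particular, unhedged districts of $W$ are intrinsic.*

(iii) *If $v\in W$ is not exposed, then pruning for $v$, started from $W$, returns $\langle v\rangle$.*

*Proof.* (i) Pruning stops at a $v$-funnel, so we need only show that it never removes a vertex of the core $C$. Passing to the ancestors of $v$ keeps $C$. If a deleted district met $C$, it would contain a district of $C$ that does not contain $v$. That district is hedged, so the deleted one would be hedged too, a contradiction.

(ii) The closure $\langle D\rangle$ avoids $T$, and each of its vertices has a directed path to $D\subseteq R$ inside it. So $\langle D\rangle\subseteq R$. Now follow the steps from $R$ to $W$, all of which keep $D$. An ancestral subset that contains $D$ contains $\langle D\rangle$. A deleted district cannot meet $\langle D\rangle$, since it would then contain all of it, including $D$. Hence $\langle D\rangle\subseteq W$. If $D$ is a district of $W$, connectedness of $\langle D\rangle$ gives $\langle D\rangle=D$.

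(iii) The core of $v$ has no hedged district, so it is a single unhedged district. It is therefore contained in $\langle v\rangle$, and $\{v\}$ is unhedged. Pruning from $W$ returns a $v$-funnel, which lies in the core and so in $\langle v\rangle$. This funnel is also admissible, so it contains $\langle v\rangle$ by (ii). ∎
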